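# Which norms transfer contraction from ODE's to reaction-diffusion PDE's

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A reaction-diffusion system

$$\frac{\partial u}{\partial t}(\omega,t)=F(u(\omega,t),\omega,t)+D\Delta u(\omega,t),\tag{1}$$

with a positive diagonal matrix $D$ and no-flux boundary conditions, can be unstable although its kinetics is stable. One way to exclude this is to ask that the Jacobian $J_F$ have a uniformly negative logarithmic norm. Whether that suffices depends on the norm. Aminzare and Sontag [2] showed that it does for diagonally weighted $\ell^p$ norms. Aminzare [1], using techniques of Arcak [3], showed that it does for the norm $|Px|_2$ if $P^2D+DP^2>0$. Related Hilbert space results appear in [4], and the long-time behavior of linear systems with $\ell^p$-dissipative potentials is studied in [5]. For general norms, Wang and Li [6] exclude instability of a homogeneous equilibrium when the logarithmic norm of $-D$ is nonpositive. Ofir and Margaliot [7] recently proved that this holds for all $D$ exactly when the norm is orthant-monotonic.

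This paper determines, for each $D$, all the norms for which the nonlinear test is valid. We call a norm $N$ on $\mathbb R^n$, $n\ge2$, *compatible* with $D$ if, for some $p\in[1,\infty]$, it satisfies an inequality which for smooth $N$ and finite $p$ reads $(N^p)''D+D(N^p)''\ge0$. If $N$ is compatible, then (1) contracts in the corresponding $L^p$ norm at the rate of the kinetics. This contains the PDE theorems of [1] and [2]. If $N$ is not compatible, the test fails in two ways:

- On every smooth bounded domain, some linear system, with space-dependent and time-periodic coefficients, passes the test and has an exponentially growing solution.
- On a suitable planar domain, some field $F(u,t)$ of the class treated in [1] passes the test, yet amplifies small differences by factors that grow exponentially in time.

It follows that the condition of [1], with $>$ relaxed to $\ge$, is necessary, and that the norms of [2] are the only ones valid for every $D$. We also give an example covered by neither [1] nor [2], and prove the same dichotomy for networks.

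The sufficiency proof is an energy estimate of a classical kind. Hessian conditions of this form appear in the theory of Lyapunov functionals [9] and of $L^p$-dissipativity [11, 12]. For a class of systems with a balance law, [13] shows that such a condition is necessary for a given integral functional to decrease. The case $p=\infty$ is the eigenvector condition of Chueh, Conley and Smoller [10]. The main new point is the converse, which assumes no Lyapunov functional and no smoothness of $N$: the mere absence of growing solutions produces an exponent $p$.

## 2 Main Result

We consider (1) with the boundary condition

$$\frac{\partial u}{\partial\mathbf n}=0\quad\text{on }\partial\Omega.\tag{2}$$

**Assumption 1.**

- $\Omega\subset\mathbb R^m$ is bounded, open and connected, with smooth boundary.
- $V\subset\mathbb R^n$ is convex, $n\ge2$, and $F\colon V\times\bar\Omega\times[0,\infty)\to\mathbb R^n$ is continuous. It is $C^1$ in its first argument, with bounded Jacobian $J_F$.
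- $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_i>0$.

**Definition 1.** A solution is a function $u\colon\bar\Omega\times[0,T)\to V$ such that $u$ and $u_t$ are continuous, $u(\cdot,t)\in C^2(\bar\Omega)$ for each $t$, and (1)–(2) hold.

We write $|\cdot|_p$ for the $\ell^p$ norm, $|\cdot|=|\cdot|_2$, $e_i$ for the coordinate vectors, and $\langle\cdot\rangle$ for the mean over $\Omega$. For a norm $N$ on $\mathbb R^n$, put $\|w\|_{p,N}=\langle N(w)^p\rangle^{1/p}$ and $\|w\|_{\infty,N}=\sup N(w)$.

**Definition 2.** The logarithmic norm of a matrix $A$ is $\mu_N(A)=\lim_{h\to0^+}(\|I+hA\|-1)/h$, with the operator norm induced by $N$. A vector $f$ is *norming* for $x$ if $f\cdot x=N(x)$ and $f\cdot y\le N(y)$ for all $y$.

The function $\mu_N$ is sublinear, $\mu_N(A+cI)=\mu_N(A)+c$, and $\|e^A\|\le e^{\mu_N(A)}$. Moreover,

$$f\cdot Ax\le\mu_N(A)N(x)\quad\text{if $f$ is norming for $x$.}\tag{3}$$

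The results to be extended are the following.

**Lemma 1** ([1, 2]). *Let $F$ be $C^2$ in $u$ and independent of $\omega$, and let $\mu=\sup\mu_N(J_F)$. Any two solutions satisfy*

$$\|u(\cdot,t)-v(\cdot,t)\|_{p,N}\le e^{\mu t}\|u(\cdot,0)-v(\cdot,0)\|_{p,N}\tag{4}$$

*if $N(x)=|Px|_p$ with $P$ positive diagonal, or if $p=2$ and $N(x)=|Px|_2$ with $P=P^T>0$ and $P^2D+DP^2>0$.*

**Definition 3.** For $1\le p\le\infty$, the norm $N$ is *$p$-compatible* with $D$ if, for all $x,y\in\mathbb R^n$ and $t\ge0$,

$$\big|\big(N(x+e^{-tD}y),\,N(x-e^{-tD}y)\big)\big|_p\le\big|\big(N(x+y),\,N(x-y)\big)\big|_p.\tag{5}$$

It is *compatible* with $D$ if it is $p$-compatible for some $p$.

Thus (5) says that pure diffusion between two cells is nonexpansive. Six short steps, Lemmas 2–7, prepare the main theorem.

**Lemma 2.**

1. *Let $p<\infty$ and $\Phi=N^p$. Then $N$ is $p$-compatible if and only if, for every $\xi\in\mathbb R^n$,*
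$$\partial_\xi\partial_{D\xi}\Phi\ge0\quad\text{as a distribution on }\mathbb R^n\setminus\{0\}.\tag{6}$$
*In that case the standard mollifications $\Phi_\delta$ satisfy $\xi^T\Phi_\delta''(x)D\xi\ge0$ for all $x,\xi$.*
2. *$N$ is $\infty$-compatible if and only if $\nabla N(x)$ is an eigenvector of $D$ for almost every $x$. In that case $N(x)=\max_{f\in E}f\cdot x$ for a compact set $E$ of eigenvectors of $D$.*

*Proof.* 1. The $p$th power of (5) is linear in $\Phi$ and invariant under translations of $x$. So it holds for $\Phi$ if and only if it holds for every $\Phi_\delta$. Differentiating in $t$ shows that for $\Phi_\delta$ it is equivalent to

$$(\nabla\Phi_\delta(a)-\nabla\Phi_\delta(b))\cdot D(a-b)\ge0\quad\text{for all }a,b,\tag{7}$$

and hence to $\xi^T\Phi_\delta''D\xi\ge0$. This holds for all $\delta$ exactly when $\partial_\xi\partial_{D\xi}\Phi\ge0$ on $\mathbb R^n$. The origin may be omitted: $\nabla\Phi$ is locally bounded, so cutting a test function off in the ball of radius $r$ causes an error $O(r^{n-1})$.

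2. Suppose (5) holds with $p=\infty$. Let $f=\nabla N(x)$ and $f\cdot y=0$, and replace $y$ by $sy$ with $s\to0$. The right side is $N(x)+o(s)$, and the left side is at least $N(x)+|s|\,|f\cdot e^{-tD}y|$. So $f\cdot e^{-tD}y=0$ for all $t\ge0$, and $f\cdot Dy=0$. Hence $Df$ is a multiple of $f$.

Conversely, let $E$ be the closure of the set of those gradients that are eigenvectors. Then $N(x)=\max_Ef\cdot x$ on a dense set, hence everywhere. If $Df=df$, then $f\cdot(x\pm e^{-tD}y)=f\cdot x\pm e^{-td}f\cdot y$ lies between $f\cdot(x+y)$ and $f\cdot(x-y)$. This gives (5). ∎

Let $\mathcal G$ be the closure of the set of finite products of matrices $e^A$ with $\mu_N(A)\le0$. It is a compact semigroup of $N$-contractions, and it contains $sI$ for $0\le s\le1$.

**Lemma 3.** *If $N(b)\le N(a)$, then $Ra=b$ for some $R\in\mathcal G$.*

*Proof.* We may assume $N(a)=N(b)=1$. We may also assume $b\ne-a$, since otherwise we can pass through a third unit vector. Then $N\ge c>0$ on the segment $[a,b]$. Put $x_j=a+j(b-a)/k$ for $0\le j\le k$, and let $f_j$ be norming for $x_j$.

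The projection $\Pi_j=x_jf_j^T/N(x_j)$ has norm one. So $\mu_N(\Pi_j-I)\le0$, and $\Pi_j=\lim_{t\to\infty}e^{t(\Pi_j-I)}\in\mathcal G$. It maps $x_{j-1}/N(x_{j-1})$ to $(1-\epsilon_j)x_j/N(x_j)$, where

$$0\le\epsilon_j=\frac{(f_{j-1}-f_j)\cdot x_{j-1}}{N(x_{j-1})}\le\frac{(f_j-f_{j-1})\cdot(b-a)}{ck}.$$

The last inequality uses $(f_j-f_{j-1})\cdot x_j\ge0$. The bounds telescope to $\sum\epsilon_j\le4/(ck)$. Thus $\Pi_k\cdots\Pi_1a\to b$ as $k\to\infty$, and compactness of $\mathcal G$ finishes the proof. ∎

Now fix $\Omega$, and consider two kinds of operators on $L^2(\Omega;\mathbb R^n)$:

- a *diffusion step* is $e^{tD\Delta}$ with $t\ge0$, under (2);
- a *reaction step* is multiplication by $e^{A(\omega)}$, where $A$ is measurable, takes finitely many values, and satisfies $\mu_N(A(\omega))\le0$.

Let $\mathcal S$ be the set of finite products of such steps. In the manner of the extremal norms of Rota and Strang [14], define

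$$W(w)=\sup_{S\in\mathcal S}N(\langle Sw\rangle)\in[0,\infty].$$

The function $W$ is convex, absolutely homogeneous and lower semicontinuous. Also $W(w)\ge N(\langle w\rangle)$, and $W(Sw)\le W(w)$ for $S\in\mathcal S$. Fix $\theta$ with $N(\theta)=1$, and put $\Lambda(r)=W(r\theta)$ for scalar $r\in C(\bar\Omega)$. Note that $\Lambda(1)\ge1$.

**Lemma 4.** *If $w,w'$ are continuous on $\bar\Omega$ and $N(w')\le N(w)$ pointwise, then $W(w')\le W(w)$. In particular, $W(w)=\Lambda(N(w))$.*

*Proof.* Approximate $(w,w')$ uniformly by simple functions $(w_k,w_k')$ that satisfy the same inequality. Lemma 3 gives simple $\mathcal G$-valued functions $R_k$ with $R_kw_k=w_k'$. Multiplication by $R_k$ is a norm limit of products of reaction steps, so $W(R_kw)\le W(w)$. The $R_k$ are pointwise contractions, so $R_kw\to w'$. The claim follows by lower semicontinuity. ∎

**Remark 1.** We use these standard facts [15, 16].

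1. For smooth, globally Lipschitz reaction terms, solutions exist globally, are smooth for $t>0$, and depend differentiably on smooth data satisfying (2). The time-$t$ maps, $t>0$, are continuous and compact on $L^2$.
2. If a compact operator has an eigenvalue of modulus $>r>0$, so does every compact operator close enough to it in norm.
3. If the period map of a smooth $\tau$-periodic linear system has an eigenvalue of modulus $>e^{\eta\tau}$, then some smooth real solution satisfies $\|w(\cdot,t)\|_{1,N}\ge ce^{\eta t}$, with $c>0$. Indeed, on a real invariant subspace of dimension at most two, the period map is conjugate to a multiple of an orthogonal matrix. The propagators for times in $[0,\tau]$ are injective on that subspace.

**Lemma 5.** *Suppose $\Lambda(1)>1$. Then there is a smooth $A(\omega,t)$, periodic in $t$, with $\mu_N(A)\le0$, such that the period map of $w_t=Aw+D\Delta w$ under (2) has an eigenvalue of modulus $>1$.*

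*Proof.* Choose $S\in\mathcal S$ with $c=N(\langle S\theta\rangle)>1$, and choose $R\in\mathcal G$ with $R\langle S\theta\rangle=c\theta$. Let $\Pi w=\langle w\rangle$. The compact operator $T=R\,\Pi Se^{D\Delta}$ satisfies $T\theta=c\theta$. Since $e^{tD\Delta}\to\Pi$ in norm as $t\to\infty$, $T$ is a norm limit of operators $S'e^{D\Delta}$ with $S'\in\mathcal S$.

Consider a reaction step $e^A$. Extending $A$ by zero and mollifying preserves $\mu_N(A)\le0$. It also approximates $e^A$ strongly, with uniform bounds. For smooth $A$, take $0\le\beta\in C_c^\infty(0,1)$ with integral one. The propagator over $[0,\epsilon]$ of

$$w_t=\epsilon^{-1}\beta(t/\epsilon)A(\omega)w+D\Delta w$$

is the propagator over $[0,1]$ of $w_s=\beta(s)Aw+\epsilon D\Delta w$. By Duhamel's formula and Gronwall's inequality, it converges strongly and boundedly to $e^A$ as $\epsilon\to0$.

Concatenate these pieces with the diffusion steps, and repeat periodically. The resulting coefficients are smooth. Since $e^{D\Delta}$ is compact, the period maps approximate $S'e^{D\Delta}$ in norm. Now apply Remark 1(2). ∎

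The next lemma is the central step.

**Lemma 6.** *If $\Lambda(1)=1$, then $N$ is compatible with $D$.*

*Proof.* Assume that $N$ is not $\infty$-compatible. We shall find a finite $p$ for which (6) holds.

By Lemma 4, $\Lambda$ is a norm on $C(\bar\Omega)$, monotone in $|r|$, with $\langle r\rangle\le\Lambda(r)\le\max|r|$. Let $\varphi$ be a nonconstant Neumann eigenfunction, $-\Delta\varphi=\lambda\varphi$. The diffusion step of length $t/\lambda$ maps $x+\varphi y$ to $x+\varphi e^{-tD}y$. Therefore

$$\Lambda\big(N(x+\varphi e^{-tD}y)\big)\le\Lambda\big(N(x+\varphi y)\big).\tag{8}$$

*Step 1: a quadratic bound.* By Alexandrov's theorem [17], a convex function has a second-order Taylor expansion almost everywhere. By Lemma 2, there is such a point $x$, with $N(x)=1$, at which $f=\nabla N(x)$ is not an eigenvector of $D$. Then $f$ and $e^{-D}f$ are independent, so we can choose $y$ with $f\cdot y=0$ and $f\cdot e^{-D}y=1$. For small $|s|$,

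$$0\le1+s\varphi\le N(x+s\varphi e^{-D}y),\qquad N(x+s\varphi y)\le1+Cs^2.$$

By (8), the function $h(s)=\Lambda(1+s\varphi)-1$ satisfies

$$0\le h(s)\le Cs^2.\tag{9}$$

Since $h$ is Lipschitz, (9) holds for all $s$ after enlarging $C$.

*Step 2: the derivative of $\Lambda$ at $1$.* By the Hahn–Banach theorem, for each $r$ there is a linear functional $\ell_r\le\Lambda$ with $\ell_r(r)=\Lambda(r)$. Any weak-$*$ cluster point $\ell$ of $\ell_r$ as $r\to1$ satisfies $\ell\le\Lambda$ and $\ell(1)=1$. By (9), $\ell(\varphi)=0$ for every nonconstant eigenfunction $\varphi$. The eigenfunctions span a dense subspace of $C(\bar\Omega)$, so $\ell=\langle\cdot\rangle$.

Thus $\ell_r\to\langle\cdot\rangle$ as $r\to1$, uniformly on compact subsets of $C(\bar\Omega)$. For $\nu>0$, the difference $\Lambda(r+\nu\psi)-\Lambda(r)$ lies between $\nu\ell_r(\psi)$ and $\nu\ell_{r+\nu\psi}(\psi)$. Hence

$$\Lambda(r+\nu\psi)=\Lambda(r)+\nu\langle\psi\rangle+o(1)\,\nu\qquad(r\to1,\ \nu\to0^+),\tag{10}$$

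uniformly for $\psi$ in any compact set.

*Step 3: a second-order expansion.* From now on, fix one nonconstant eigenfunction $\varphi$ with $|\varphi|\le1$, and put $\alpha=\langle\varphi^2\rangle$. Fix $\xi\in\mathbb R^n$ and $0\le\chi\in C_c^\infty(\mathbb R^n\setminus\{0\})$. At a point $x\in\operatorname{supp}\chi$ where $N$ is differentiable, put

$$a=\frac{\partial_\xi N(x)}{N(x)},\qquad g(s)=N(x+\epsilon s\xi)-N(x)-\epsilon s\,\partial_\xi N(x),\qquad\nu=g(2)+g(-2).$$

The function $g$ is convex and nonnegative, and $g(0)=0$. So it is $\nu$-Lipschitz on $[-1,1]$. Therefore $g(\varphi)=\nu\psi$, with $\psi$ in the compact set

$$\{k\circ\varphi:\ k\text{ is 1-Lipschitz on }[-1,1],\ k(0)=0\}.$$

Also, $a$ is bounded and $\nu=O(\epsilon)$, uniformly in $x$. Since $N(x+\epsilon\varphi\xi)=N(x)(1+\epsilon a\varphi)+g(\varphi)$, (10) gives

$$\Lambda\big(N(x+\epsilon\varphi\xi)\big)=\big\langle N(x+\epsilon\varphi\xi)\big\rangle+N(x)h(\epsilon a)+o(1)\,\nu\tag{11}$$

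as $\epsilon\to0^+$, uniformly in $x$. Now $\nu=N(x+2\epsilon\xi)+N(x-2\epsilon\xi)-2N(x)$. Moving this second difference onto $\chi$ shows that $\int\chi\nu\,dx=O(\epsilon^2)$.

Define

$$I_\epsilon(\xi)=\epsilon^{-2}\int\chi(x)\Big[\Lambda\big(N(x+\epsilon\varphi\xi)\big)+\Lambda\big(N(x-\epsilon\varphi\xi)\big)-2N(x)\Big]dx.$$

For $s>0$, let $\kappa(s)=(h(s)+h(-s))/s^2$, which lies in $[0,2C]$, and let $\kappa(0)=0$. Apply (11) to $\pm\xi$, and again move the second difference onto $\chi$. We obtain

$$I_\epsilon(\xi)=\alpha\int N\,\partial_\xi^2\chi\,dx+\int\chi\,\frac{(\partial_\xi N)^2}{N}\,\kappa(\epsilon|a|)\,dx+o(1).\tag{12}$$

*Step 4: the exponent.* Choose $T_j\to\infty$ such that $T_j^{-1}\int_0^{T_j}\kappa(e^{-s})\,ds$ converges. Write its limit as $\alpha(p-1)$. Then $1\le p<\infty$, and $p$ does not depend on $\chi$ or $\xi$.

Since $\kappa$ is bounded, the limit is unchanged if $e^{-s}$ is replaced by $|a|e^{-s}$ with $a\ne0$. So (12) and dominated convergence give

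$$\frac1{\alpha T_j}\int_0^{T_j}I_{e^{-s}}(\xi)\,ds\ \longrightarrow\ B(\xi):=\int N\,\partial_\xi^2\chi\,dx+(p-1)\int\chi\,\frac{(\partial_\xi N)^2}{N}\,dx.$$

By (8), $I_\epsilon(e^{-tD}\xi)\le I_\epsilon(\xi)$. Hence the quadratic form $B$ satisfies $B(e^{-tD}\xi)\le B(\xi)$. Differentiate at $t=0$. As $\chi$ is arbitrary,

$$\partial_\xi\partial_{D\xi}N+(p-1)\frac{\partial_\xi N\,\partial_{D\xi}N}{N}\ge0$$

as a measure on $\mathbb R^n\setminus\{0\}$. Multiply by the locally Lipschitz function $pN^{p-1}$. By the product rule, the result is (6). ∎

**Remark 2.** Lemmas 4–6 remain true, with the same proofs, when $\Omega$ is the vertex set of a finite connected graph with at least two vertices and $-\Delta$ is its Laplacian.

To remove the dependence on $\omega$, we shall use a cutoff.

**Lemma 7.** *Let $\mathcal A$ be a bounded set of matrices with $\mu_N\le0$, and let $\eta>0$. There is a smooth $\gamma\colon[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$, such that for every $A\in\mathcal A$ the Jacobian $J$ of $z\mapsto\gamma(|z|)Az$ satisfies $\mu_N(J)\le\eta$.*

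*Proof.* We have $J=\gamma A+\gamma'(|z|)Azz^T/|z|$, so $\mu_N(J)\le C\sup_rr|\gamma'(r)|$. Take $\gamma$ to be a slowly varying function of $\log r$. ∎

**Theorem 1.** *Let $N$ be any norm on $\mathbb R^n$, $n\ge2$, and let $D$ be a positive diagonal matrix.*

1. *Suppose $N$ is $p$-compatible with $D$. Then for all $\Omega$ and $F$ as in Assumption 1, any two solutions of (1)–(2) satisfy (4), with $\mu=\sup\mu_N(J_F)$.*
2. *Suppose $N$ is not compatible with $D$. Then for every $\Omega$ as in Assumption 1 there are $\eta,c>0$ and a smooth $A(\omega,t)$, periodic in $t$, with $\mu_N(A)\le-\eta$, such that (1)–(2) with $F=A(\omega,t)u$ has a solution satisfying $\|u(\cdot,t)\|_{1,N}\ge ce^{\eta t}$ for all $t\ge0$.*
3. *Suppose $N$ is not compatible with $D$. Then there are $\eta,c>0$, a domain $\Omega\subset\mathbb R^2$, and a smooth field $F(x,t)$ independent of $\omega$, which satisfy Assumption 1 with $V=\mathbb R^n$ and $\mu_N(J_F)\le-\eta$, and have the following property. For each $t\ge0$, there are distinct solutions $u,v$ with*
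$$\|u(\cdot,t)-v(\cdot,t)\|_{1,N}\ge ce^{\eta t}\|u(\cdot,0)-v(\cdot,0)\|_{\infty,N}.$$

*Proof of 1.* The difference $w=u-v$ satisfies $w_t=Aw+D\Delta w$, where $A=\int_0^1J_F(v+sw,\omega,t)\,ds$ is bounded and $\mu_N(A)\le\mu$.

Let $p<\infty$. By (3), $\nabla\Phi(x)\cdot Ax\le p\mu\Phi(x)$ for almost every $x$. Mollifying gives $\nabla\Phi_\delta(x)\cdot Ax\le p\mu\Phi_\delta(x)+C\delta$ on bounded sets. By Green's identity and Lemma 2, on compact time intervals,

$$\frac d{dt}\langle\Phi_\delta(w)\rangle=\langle\nabla\Phi_\delta(w)\cdot Aw\rangle-\sum_{k=1}^m\big\langle(\partial_kw)^T\Phi_\delta''(w)D\,\partial_kw\big\rangle\le p\mu\langle\Phi_\delta(w)\rangle+C\delta.$$

Gronwall's inequality and the limit $\delta\to0$ give (4).

Let $p=\infty$. The function $M(t)=\|w(\cdot,t)\|_{\infty,N}$ is locally Lipschitz, and it is the maximum of $f\cdot w(\omega,t)$ over $(\omega,f)\in\bar\Omega\times E$. At a time $t>0$ of differentiability, take a maximizer $(\omega,f)$, with $Df=df$. Then $f$ is norming for $w(\omega,t)$, and

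$$M'(t)=f\cdot Aw+d\,\Delta(f\cdot w)\le\mu M(t).$$

Here $\Delta(f\cdot w)\le0$ also if $\omega\in\partial\Omega$. Indeed, by (2) the full gradient of $f\cdot w$ vanishes there, so its Hessian is nonpositive in all inward directions, hence in all directions. This proves (4).

*Proof of 2.* By Lemma 6, $\Lambda(1)>1$. Take $A$ from Lemma 5, replace it by $A-\eta I$ with $\eta$ small, and use Remark 1(3).

*Proof of 3.* We build the example on two cells and then transfer it to a dumbbell. The reduction of a dumbbell to two cells goes back to work such as [18].

*Two cells.* Let $L=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, with vertices labeled $\pm$. By Remark 2, there are smooth $\tau$-periodic matrices $A_\pm(t)$ with $\mu_N(A_\pm)\le0$ such that the period map $M_0$ of

$$\dot w^\pm=A_\pm(t)w^\pm-\tfrac12D(w^\pm-w^\mp)$$

has spectral radius $>1$. After subtracting a small multiple of $I$ from $A_\pm$, we may also assume that $1$ is not an eigenvalue of $M=e^{d_1\tau}M_0$. Choose $\eta>0$ such that the spectral radius of $M_0$ exceeds $e^{3\eta\tau}$. With $\gamma$ from Lemma 7, put

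$$G(y,t)=\sum_\pm\gamma(|y\mp e_1|)A_\pm(t)(y\mp e_1),\qquad K(y,t)=d_1y+G(y,t).$$

Then $\mu_N(J_G)\le\eta$, and $J_K$ is bounded and Lipschitz. The two-cell system with reaction $K$ has the equilibrium $y^*=(e_1,-e_1)$. Near $y^*$ it is affine, with period map $y^*+z\mapsto y^*+Mz$.

*The domain.* Join the unit discs centered at $(\pm2,0)$ by a straight strip of width $\epsilon$. It is classical [18, 19] that, as $\epsilon\to0$, the Neumann eigenvalues $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$ satisfy $\lambda_2\to0$ and $\liminf\lambda_3>0$. Round the four corners symmetrically by uniformly bi-Lipschitz maps. By the min-max principle this preserves both properties.

Let $\sigma=\operatorname{sgn}\omega_1$, and let $\|\cdot\|$ be the $L^2$ norm for normalized measure. The odd function that equals $\sigma$ for $|\omega_1|\ge\frac12$ and is linear in between has Dirichlet energy $O(\epsilon)$. Expanding it in eigenfunctions shows that the normalized second eigenfunction, with a suitable sign, satisfies $\|\varphi_2-\sigma\|\to0$. Dilate the domain so that $\lambda_2=1$. Then $\lambda_3\to\infty$.

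Identify two-cell states with the space $X$ of functions that are constant on each half of the domain. Let $\pi$ be the orthogonal projection onto $X$. With $d=\min d_i$, the eigenfunction expansion gives

$$\big\|e^{tD\Delta}-e^{-tL\otimes D}\pi\big\|\le\zeta(t):=2\|\varphi_2-\sigma\|+e^{-d\lambda_3t}.$$

Both $\zeta(\tau)$ and $\bar\zeta=\int_0^\tau\zeta$ tend to $0$ with $\epsilon$. Let $y$ solve $y_t=K(y,t)+D\Delta y$, and let $\tilde y$ be the two-cell solution starting at $\pi y(0)$. Subtract the two Duhamel formulas and apply Gronwall's inequality. For $y(0)$ in a bounded set,

$$\|y(t)-\tilde y(t)\|\le C(\zeta(t)+\bar\zeta),\qquad0\le t\le\tau,\tag{13}$$

with $C$ independent of $\epsilon$.

*A periodic solution.* By (13), on a small fixed ball $\|z\|\le r$, the period map of the PDE has the form

$$y^*+z\mapsto y^*+M\pi z+\mathcal E(z),$$

where $\mathcal E$ is continuous and compact and $\sup\|\mathcal E\|\to0$. The norm of $(I-M\pi)^{-1}$ does not depend on $\epsilon$. For small $\epsilon$, Schauder's theorem gives a fixed point $z_\epsilon$ of $(I-M\pi)^{-1}\mathcal E$, and $\|z_\epsilon\|\to0$. The solution $y_\epsilon$ starting at $y^*+z_\epsilon$ is periodic, hence smooth. By (13), $\int_0^\tau\|y_\epsilon-y^*\|\,dt\to0$.

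Let $M_\epsilon$ be the period map of the linearization along $y_\epsilon$. Compare a solution $w$ of this linearization with the solution $\tilde w$ of the linearized two-cell system starting at $\pi w(0)$. The argument for (13) applies, with the additional forcing $(J_K(y_\epsilon,t)-J_K(y^*,t))\tilde w$. Since $\tilde w\in X$, this forcing has norm at most $C\|y_\epsilon-y^*\|\,\|w(0)\|$. Therefore $\|M_\epsilon-M\pi\|\to0$.

All the spaces involved are isometric to $X\oplus\ell^2$, with $M\pi$ corresponding to $M\oplus0$. By Remark 1(2), we can fix $\epsilon$ such that $M_\epsilon$ has an eigenvalue of modulus $>e^{(d_1+3\eta)\tau}$.

*The field.* Put $b=d_1+2\eta$ and

$$F(x,t)=e^{-bt}G(e^{bt}x,t)-2\eta x.$$

This field is smooth, $J_F$ is bounded, and $\mu_N(J_F)\le-\eta$. The function $v=e^{-bt}y_\epsilon$ solves (1)–(2), and $J_F(v,t)=J_K(y_\epsilon,t)-bI$. By Remark 1(3), the linearization along $v$ has a smooth solution $w$ with $\|w(\cdot,t)\|_{1,N}\ge c'e^{\eta t}$. Given $t$, let $u$ be the solution starting at $v(\cdot,0)+sw(\cdot,0)$. Since $(u-v)/s\to w$ as $s\to0$, a small $s$ gives the claim. ∎

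**Remark 3.** Parts 2 and 3 concern the validity of the test over all admissible fields. For a particular $F$, part 1 remains a sufficient condition. The counterexamples depend on time, and in part 3 the pair of solutions depends on $t$.

Lemma 1 is a special case of part 1. For $N=|P\cdot|_2$, the Hessian of $N^2$ is $2P^2$. For diagonally weighted $\ell^p$ norms, (5) holds coordinate by coordinate. We now identify the compatible norms in three settings. We repeatedly use the fact that if $f\ne0$ and $(f\cdot\xi)(f'\cdot\xi)\ge0$ for all $\xi$, then $f'$ is a multiple of $f$.

**Corollary 1.** *Let $P$ be invertible and $Q=P^TP$.*

1. *The norm $|Px|_2$ is $p$-compatible with $D$ if and only if*
$$\xi^TQD\xi\ge\left|1-\tfrac2p\right||P\xi|\,|PD\xi|\quad\text{for all }\xi.$$
*In particular, it is compatible if and only if $QD+DQ\ge0$.*
2. *For $1<q<\infty$ with $q\ne2$, the norm $|Px|_q$ is compatible with $D$ if and only if $PDP^{-1}$ is diagonal.*

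The inequality in part 1 is the $p$-ellipticity condition known from [11, 12].

*Proof.* The gradients of these norms take every direction. So $\infty$-compatibility means that $D$ is scalar, in agreement with both statements.

Let $p<\infty$, $z=Px$ and $\tilde D=PDP^{-1}$. At points with $|z|_q=1$ and all $z_i\ne0$, put $f_i=|z_i|^{q-2}z_i$. There (6) reads

$$\xi^TH(z)\tilde D\xi\ge0,\qquad H(z)=(q-1)\operatorname{diag}(|z_i|^{q-2})+(p-q)ff^T.$$

For $q=2$, the product $(z\cdot\xi)(z\cdot\tilde D\xi)$ has extreme values $\frac12(\xi\cdot\tilde D\xi\pm|\xi||\tilde D\xi|)$ on the unit sphere. This gives part 1.

Now let $q\ne2$. If $\tilde D$ is diagonal, (5) holds with $p=q$. For the converse, there are three cases.

- If $q<2$, let $z_i\to0$ while the other coordinates stay away from zero. This gives $\xi_i(\tilde D\xi)_i\ge0$ for all $\xi$, so $\tilde D$ is diagonal.
- If $q>2$ and $p>1$, the limit $z\to e_i$ gives the same inequality.
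- If $q>2$ and $p=1$, then $\ker H(z)=\mathbb Rz$. The quadratic form of $H\tilde D+\tilde D^TH\ge0$ vanishes at $z$, so $H\tilde Dz=0$. Thus every such $z$ is an eigenvector, and $\tilde D$ is scalar. ∎

**Corollary 2.** *If the $d_i$ are pairwise distinct, the only polyhedral norms compatible with $D$ are the diagonally weighted $\ell^1$ and $\ell^\infty$ norms.*

*Proof.* Decompose $\mathbb R^n$ into the maximal cones on which $N(x)=f\cdot x$ is linear. If $1<p<\infty$, then (6) inside a cone gives $(f\cdot\xi)(f\cdot D\xi)\ge0$, so $f$ is an eigenvector of $D$. Lemma 2 gives the same conclusion for $p=\infty$. Each $f$ is then a multiple of a coordinate vector, and $N$ is a weighted $\ell^\infty$ norm.

Let $p=1$. On the wall between adjacent cones with vectors $f$ and $f'$, the distribution $N''$ is a positive multiple of $(f-f')(f-f')^T$ times surface measure. By (6), $f-f'$ is an eigenvector of $D$, so the wall lies in a coordinate hyperplane. Hence $N$ is linear on each orthant, and $N(x)=\sum N(e_i)|x_i|$. ∎

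**Corollary 3.** *A norm is compatible with every positive diagonal $D$ if and only if it is a diagonally weighted $\ell^p$ norm for some $p\in[1,\infty]$.*

*Proof.* Only necessity remains. Let $E_i=e_ie_i^T$. Apply (5) with $D=I+kE_i$ and $t=k^{-1/2}$. Let $k\to\infty$ along a subsequence on which the exponents converge to some $p_i\in[1,\infty]$. Then (5) holds with exponent $p_i$ and with $I-E_i$ in place of $e^{-tD}$. We claim that

$$N(x)=\big|\big(N(E_ix),\,N(x-E_ix)\big)\big|_{p_i}.\tag{14}$$

Suppose $p_i<\infty$, and let $\Phi=N^{p_i}$. For $y_i=0$, the function $s\mapsto\Phi_\delta(x+y+se_i)+\Phi_\delta(x-y-se_i)$ is minimal at $s=0$. So $\partial_i\Phi_\delta(x+y)=\partial_i\Phi_\delta(x-y)$, which means that $\partial_i\Phi_\delta$ depends only on $x_i$. Integrating and letting $\delta\to0$ gives (14).

Suppose $p_i=\infty$. If $a$ and $b$ lie in the unit ball, the inequality allows us to replace $a_i$ by $(a_i+b_i)/2$ without leaving the ball. By iteration, we may replace $a_i$ by $b_i$. So the ball is the product of its projections under $E_i$ and $I-E_i$, which is (14).

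Evaluating (14) at $e_i/N(e_i)+e_j/N(e_j)$ gives $2^{1/p_i}=2^{1/p_j}$. All the exponents are therefore equal, and repeated use of (14) finishes the proof. ∎

**Example 1.** The maximum subset-sum norm $\max_S|\sum_{i\in S}x_i|$ of [8] is orthant-monotonic, and the norm $\max\{|x_1|+|x_2|,|x_3|\}$ is even absolute. Both pass the linear test of [6, 7] for every $D$. By Corollary 2, neither is compatible with any $D$ whose diagonal entries are pairwise distinct, however close they are. So parts 2 and 3 of Theorem 1 apply to both.

**Example 2.** Here Theorem 1 proves contraction where Lemma 1 cannot. For a continuous input $z(t)$, consider the negative feedback system

$$x_t=y+d_1\Delta x,\qquad y_t=z(t)-\tfrac52x-\tfrac32\sin x-y+d_2\Delta y.$$

Its Jacobians are $J_b=\begin{pmatrix}0&1\\-b&-1\end{pmatrix}$ with $1\le b\le4$.

The zero diagonal entry and (3) give $\mu_N(J_b)\ge0$ for every diagonally weighted $\ell^p$ norm. For $a=(1,1)^T$ and $a'=(1,-2)^T$, we have $J_1a=a'$ and $J_4a'=-2a$. So for any symmetric $Q$, the numbers $a^TQJ_1a$ and $a'^TQJ_4a'$ cannot both be negative. No weighted Euclidean norm gives $\mu<0$ either.

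Now let $\Phi=6x^4+4x^3y+6x^2y^2+2xy^3+y^4$. Away from the origin, $\Phi$, $\Phi_{xx}$ and $\Phi_{yy}$ are positive, and

$$\Phi_{xx}\Phi_{yy}-2\Phi_{xy}^2=72(2x-y)^2(2x^2+2xy+y^2)\ge0.$$

Hence $N=\Phi^{1/4}$ is a norm, and $\Phi''D+D\Phi''\ge0$ whenever $(d_1+d_2)^2\le8d_1d_2$. The quartic $-\nabla\Phi\cdot J_b(x,y)^T$ is affine in $b$. It equals

$$4x^2(x-y)^2+2y^2(x^2-xy+y^2)\quad\text{for }b=1,$$

$$\left(4x^2+\tfrac72xy+y^2\right)^2+y^2\left(\tfrac{15}4x^2+3xy+y^2\right)\quad\text{for }b=4.$$

Both are positive definite, so $\mu=\max_b\mu_N(J_b)<0$. By Theorem 1, the PDE is contracting in $\|\cdot\|_{4,N}$ on every smooth bounded domain whenever

$$3-2\sqrt2\le d_1/d_2\le3+2\sqrt2.$$

## 3 Diffusive interconnection of ODEs

The same condition decides the question for networks

$$\dot u^i=F_i(u^i,t)-\sum_{j=1}^kL_{ij}Du^j,\qquad i=1,\dots,k.\tag{15}$$

**Assumption 2.**

- $L$ is the Laplacian of a connected undirected graph with $k\ge2$ vertices and nonnegative weights.
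- $V$ and $D$ are as in Assumption 1. Each $F_i\colon V\times[0,\infty)\to\mathbb R^n$ is continuous, and $C^1$ in its first argument with bounded Jacobian.

We define $\|u\|_{p,N}$ as before, with the mean taken over the vertices.

**Theorem 2.** *Fix $L$ and $D$ as in Assumption 2, and let $N$ be any norm on $\mathbb R^n$, $n\ge2$.*

1. *If $N$ is $p$-compatible with $D$, then any two solutions of (15) satisfy (4), with $\mu=\sup_{i,x,t}\mu_N(J_{F_i}(x,t))$.*
2. *If $N$ is not compatible with $D$, there are linear time-periodic fields $F_i$ with $\mu<0$ for which (15) has an exponentially growing solution.*
3. *If $N$ is not compatible with $D$, there is a single smooth field $F(x,t)$, with bounded Jacobian and $\mu<0$, for which (15) with all $F_i=F$ has the amplification property of Theorem 1(3).*

*Proof.* For part 1, follow the proof of Theorem 1(1). If $p<\infty$, Green's identity is replaced by

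$$\sum_{i,j}L_{ij}\nabla\Phi_\delta(w^i)\cdot Dw^j=\sum_{i<j}(-L_{ij})\big(\nabla\Phi_\delta(w^i)-\nabla\Phi_\delta(w^j)\big)\cdot D(w^i-w^j)\ge0,$$

where the sign comes from (7). If $p=\infty$, use $\sum_jL_{ij}f\cdot w^j\ge0$ at a vertex $i$ that maximizes $f\cdot w^i$.

By Remark 2, there are smooth periodic matrices $A_i(t)$ with $\mu_N(A_i)\le0$ whose network has a solution $w$ with $\|w(t)\|_{1,N}\ge ce^{3\eta t}$, for some $c,\eta>0$. The fields $F_i=(A_i(t)-\eta I)x$ prove part 2.

For part 3, choose a solution $y$ of $\dot y=-(L\otimes D)y$ whose components $y^i(t)$ are pairwise distinct for all $t\ge0$. Almost every initial state works. Indeed, for fixed $t$ the condition $y^i(t)=y^j(t)$ defines a subspace of codimension $n\ge2$, and a smooth one-parameter family of such subspaces has measure zero.

Take a smooth $\rho$ with $0<\rho(t)<\min_{i\ne j}|y^i(t)-y^j(t)|$. With $\gamma$ from Lemma 7, set

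$$G(x,t)=\sum_i\gamma\!\left(\frac{|x-y^i(t)|}{\rho(t)}\right)A_i(t)(x-y^i(t)),\qquad F(x,t)=e^{-2\eta t}G(e^{2\eta t}x,t)-2\eta x.$$

The terms of $G$ have disjoint supports, so $J_F$ is bounded and $\mu_N(J_F)\le-\eta$. The function $v=e^{-2\eta t}y$ solves (15). On any bounded time interval, so does $u=e^{-2\eta t}(y+sw)$ for small $s$. Since $u-v=se^{-2\eta t}w$, the claim follows. ∎
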